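# Sufficient Randomness in Large Contingency Tables: The Worst-Case Order of the Robustness Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knaeble, Osting and Tshiaba showed that confounding cannot explain a $2\times2$ table when the geometric mean of two coefficients of determinism is below the absolute correlation. Their criterion remains valid for larger tables, with the maximal correlation as the measure of association. We determine how far it can be improved when the population table is known and the two coefficients are given a common bound. The robustness value is the least common bound that permits a non-causal explanation. Among finite tables with at most $m$ exposure levels and maximal correlation at most $\rho$, the largest robustness value is $\log(1+\rho\sqrt m)/\log m$, up to absolute constants. The largest possible improvement is therefore a factor of order $\sqrt m/\log m$. The upper bound follows from a dimension-free construction of a confounder, valid for arbitrary margins and arbitrary patterns of empty cells.

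## 1. Introduction

An observed association supports a causal claim to the extent that it is hard to explain in other ways. One competing explanation is that individuals differ both in their *propensity* for the exposure and in their *risk* for the outcome. Knaeble, Osting and Tshiaba (2021) measure these differences with two *coefficients of determinism*, $R_p^2$ and $R_r^2$. For a $2\times2$ table they prove that the least value of $R_pR_r$ compatible with no causal effect is the absolute correlation. One minus this value is their threshold of sufficient randomness.

Exposures and outcomes such as occupation, medication and diagnosis have many levels. The Cauchy–Schwarz argument behind the threshold still gives $R_pR_r\ge\rho$, where $\rho$ is the maximal correlation of the table. However, that argument never uses the fact that individual probabilities are nonnegative. In a large table nonnegativity imposes many further constraints, which a better criterion could exploit.

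*We ask how much more determinism an analyst can tolerate by using the whole table.* Suppose that both coefficients are known to be at most $t$. The correlation criterion rejects the null hypothesis of no effect when $t<\rho$. The best possible criterion rejects when $t<RV$, where the *robustness value* $RV$ is the least $t$ for which a non-causal explanation exists.

We find the worst-case order of $RV$ for every number of levels and every strength of association. Over finite tables with at most $m$ exposure levels and maximal correlation at most $\rho$,
$$\sup RV\asymp\frac{\log(1+\rho\sqrt m)}{\log m}.$$
Thus the gain $RV/\rho$ can have order $\sqrt m/\log m$, even when the association is arbitrarily weak and all odds ratios are bounded. No table allows a gain of larger order.

The main step is an inequality that does not involve the size of the table. If $\phi^2$ is Pearson's mean square contingency, the population version of $\chi^2/n$, then
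$$RV\le C\,\frac{\log(1+\phi)}{\log(1+\phi/\rho)}.$$
The constant in our proof is very large, so this inequality identifies an order of growth and does not supply a numerical cutoff.

### 1.1. Comparison to previous work

The propensity-risk model is due to Knaeble, Osting and Tshiaba (2021, 2023). They later used twin concordance to bound average treatment effects for dichotomous variables (2024). Placing a common bound on two sensitivity parameters follows the E-value of VanderWeele and Ding (2017) and the robustness value of Cinelli and Hazlett (2020), whose term we borrow.

A non-causal explanation writes a table as a mixture of product distributions. Wyner (1975) measures the cost of such a mixture by mutual information. Matveev and Romashchenko (2026) give spectral bounds for related entropy quantities when the table is uniform on the edges of a biregular graph. Entropy bounds average over levels, whereas our coefficients control every contrast, including contrasts among rare levels.

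The closest mathematics concerns partitions of graphs into complete bipartite graphs. Erdős and Pyber (1997) showed that a graph on $m$ vertices has such a partition using each vertex $O(m/\log m)$ times. Csirmaz, Ligeti and Tardos (2015) treated fractional partitions. Krapivin et al. (2025), building on work of Lupanov and Nechiporuk, found the sharp constant and the dependence on edge density. For a table that is uniform on a regular bipartite graph, these results bound an average of the variances of the propensities. They do not control the worst contrast, and they do not treat general margins or cell weights.

We use two ideas from that literature. Our lower bound adapts the random graph argument of Chung, Erdős and Spencer (1983) and Csirmaz et al. (2015, Section 6). Our upper bound starts from the device of sampling vertices and keeping their common neighbors (Beimel, Farràs and Mintz, 2012; Csirmaz et al., 2015, Lemma 2). The new ingredient is a martingale scheme that samples both margins in an adaptive order.

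### 1.2. Outline

Section 2 defines the model and the robustness value. Section 3 states the bounds, Section 4 works through two tables, and Section 5 discusses the results. The proofs are in Appendix A.

## 2. Methods

The exposure $e$ and the outcome $d$ take values in finite sets $\mathcal X$ and $\mathcal Y$, each with at least two levels. We observe the population table $P(x,y)$, whose margins $\pi$ and $\nu$ are positive.

Each individual has a probability vector $p$ on $\mathcal X$ and a probability vector $r$ on $\mathcal Y$. Zero entries are allowed. Under the null hypothesis $H_0$, exposure changes nobody's risk, so an individual's $e$ and $d$ are independent draws from $p$ and $r$. A distribution $\mu$ of $(p,r)$ is *feasible* if
$$E_\mu[p(x)r(y)]=P(x,y)\qquad\text{for all }x,y.$$

### 2.1. The coefficients of determinism

A *score* is a function of one variable with mean zero and variance one under the corresponding margin. Maximizing over scores, define
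$$R_p^2=\max_f E_\mu\Big(\sum_xp(x)f(x)\Big)^2,\qquad R_r^2=\max_g E_\mu\Big(\sum_yr(y)g(y)\Big)^2.$$
Thus $R_p^2$ is the largest fraction of variance that individual attributes explain in any numerical coding of the exposure. For dichotomous variables these are the coefficients of Knaeble et al. (2021).

*Remark 1.* One could instead maximize only over standardized indicators of single levels. Both theorems below also hold under that definition, since the upper bound controls all scores and the lower bound uses only indicators.

### 2.2. The threshold and the robustness value

Write
$$K(x,y)=\frac{P(x,y)}{\pi(x)\nu(y)},\qquad\Delta=K-1.$$
The *maximal correlation* $\rho(P)$ is the maximum of $E[f(e)g(d)]$ over scores. It is the operator norm of the kernel $\Delta$ from $L^2(\nu)$ to $L^2(\pi)$, and the second singular value of $K$ (Witsenhausen, 1975). Pearson's coefficient is the Hilbert–Schmidt norm of $\Delta$:
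$$\phi(P)^2=\sum_{x,y}\pi(x)\nu(y)\Delta(x,y)^2.$$
With $m$ exposure levels, $\Delta$ has rank at most $m-1$, so
$$\rho(P)\le\phi(P)\le\rho(P)\sqrt{m-1}.\tag{1}$$

By Cauchy–Schwarz, every feasible $\mu$ has $R_pR_r\ge\rho(P)$. Equality holds if we draw $x$ from $\pi$ and set $(p,r)=(\delta_x,P(\cdot\mid x))$. The maximum of the randomness $1-R_pR_r$ is therefore $T=1-\rho(P)$.

That explanation makes the exposure fully deterministic. An analyst who can bound both coefficients needs a different quantity, the *robustness value*
$$RV(P)=\min_{\mu\text{ feasible}}\max\{R_p^2,R_r^2\}.\tag{2}$$
The minimum exists by compactness, and $\rho(P)\le RV(P)\le1$. The assumption $R_p^2,R_r^2\le t$ contradicts $H_0$ exactly when $t<RV(P)$. For $2\times2$ tables, the sharpness observation of Knaeble et al. (2021, Section 5) gives $RV=\rho=\phi$.

## 3. Results

Throughout, $c$ and $C$ are positive absolute constants. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to such constants. Our first theorem limits what any criterion can achieve.

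**Theorem 3.1.** *Let $0<\rho\le\phi$. Every finite table with $\rho(P)\le\rho$ and $\phi(P)\le\phi$ satisfies*
$$RV(P)\le C\,\frac{\log(1+\phi)}{\log(1+\phi/\rho)}.\tag{3}$$

The proof is in Appendix A.1. It builds an individual by sampling levels from both margins, one level at a time. Including a level multiplies the inclusion probabilities on the other margin by the corresponding entries of $K$, so pairs of levels appear with the observed frequencies. Strongly associated levels are considered first, and a level whose probability grows too large moves to the front of the queue. The part of the table that this scheme misses is then repaired exactly.

The second theorem supplies tables that attain the bound.

**Theorem 3.2.** *For every integer $m\ge2$ and every $\rho\in(0,1]$ there is a table $P$ with at most $m$ levels on each margin such that $\rho(P)\le\rho$, $K\ge1/2$, and*
$$RV(P)\ge c\,\frac{\log(1+\rho\sqrt m)}{\log m}.$$
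*If $\rho\le m^{-1/2}$, the table also satisfies $K\le C$.*

The proof is in Appendix A.2. Since $K\ge1/2$, the gain does not depend on empty cells.

Let $RV^\star(m,\rho)$ be the supremum of $RV(P)$ over tables with $\rho(P)\le\rho$, at most $m$ exposure levels, and any finite number of outcome levels.

**Corollary 3.3** (Robustness conditional on $m$ and $\rho$). *For $m\ge2$ and $0<\rho\le1$,*
$$RV^\star(m,\rho)\asymp\frac{\log(1+\rho\sqrt m)}{\log m}.\tag{4}$$

*(i) The largest gain has order $\sqrt m/\log m$.* This is the order of the supremum of $RV(P)/\rho(P)$ over dependent tables with at most $m$ exposure levels.

*(ii) The critical association is $m^{-1/2}$.* As $m\to\infty$, we have $RV^\star(m,\rho_m)\to0$ if and only if $\rho_m\le m^{-1/2+o(1)}$.

**Corollary 3.4** (Robustness conditional on $\phi$ and $\rho$).

*(i) Chi-squared association is necessary.* Every finite table satisfies $\rho(P)\le RV(P)\le C\phi(P)$.

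*(ii) The bound is sharp throughout its range.* For $0<\rho\le1$ and $\phi\ge\rho$, the supremum of $RV(P)$ over the tables in Theorem 3.1 has the order of the right side of (3).

Both corollaries are derived in Appendix A.3.

## 4. Example applications

We compute $RV$ exactly for two constructed tables. Both have uniform margins and $\rho\approx0.29$, so both have $T\approx0.71$.

We use the following variance formula. If a random $s$-subset of $m$ levels contains every pair with equal probability, then the average of a score over the subset has variance $(m-s)/(s(m-1))$.

### 4.1. Can many levels give no gain?

Let the levels be the 15 nonzero vectors of $\mathbb F_2^4$, and let $P$ be uniform on the pairs with $x\cdot y=0$. Each row has seven nonempty cells, and two rows share three columns. Hence $\rho=\sqrt{7-3}/7=2/7$.

Choose a two-dimensional subspace $L$ uniformly at random. Let $p$ and $r$ be uniform on $L\setminus\{0\}$ and $L^\perp\setminus\{0\}$. Each nonempty cell is covered by three subspaces, so this distribution is feasible. The variance formula with $s=3$ gives $R_p^2=R_r^2=2/7$. Therefore $RV=\rho$.

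### 4.2. Can the same association be harder to explain?

Let the levels be the residues modulo 37, and let $P$ be uniform on the pairs with
$$y-x\in\{1,7,9,10,12,16,26,33,34\}.$$
Every nonzero residue is a difference of members of this set in exactly two ways. Thus two rows share two columns, two columns share two rows, and $\rho=\sqrt7/9$.

Under a feasible distribution, either one of $p,r$ is a point mass or both have two-point supports. Hence $\sum_xp(x)^2+\sum_yr(y)^2\ge1$. If both coefficients are at most $t$, each sum has expectation at most $(1+36t)/37$, which forces $t\ge35/72$.

Equality is attained by taking $p$ uniform on a random pair of rows and $r$ uniform on their two common columns. Therefore $RV=35/72\approx0.49$.

*Remark 2.* Suppose that individual attributes explain at most 40% of the variance of any score. Causal inference is then warranted for the second table and not for the first. The correlation criterion is inconclusive for both.

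## 5. Discussion

In a $2\times2$ table the absolute correlation equals $\sqrt{\chi^2/n}$, and either one determines the threshold. In larger tables the two have different roles. The maximal correlation bounds the robustness value from below, and Pearson's $\phi$ bounds it from above up to a constant.

The ratio $\phi^2/\rho^2$ is an effective number of canonical correlations. When it is bounded, the correlation criterion is optimal up to a constant factor, whatever the size of the table. When it is large, solving (2) can give a much stronger conclusion, and Theorem 3.1 gives the limit of that improvement. Section 4.1 shows that a particular table need not allow any gain.

### 5.1. Future directions

We have treated a common bound on the two coefficients, and the corresponding problem for very unequal bounds is not settled here. A version of (3) with a moderate constant would be useful in applications. We have also assumed that the table is known. It remains to find the sample size needed to certify a gain of order $\sqrt m/\log m$.

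## Appendix A. Mathematical proofs

### A.1. Proof of Theorem 3.1

On a finite set with positive weights, $\langle f,g\rangle$ and $\|f\|$ denote the weighted inner product and norm. A kernel on a product of two such sets has an operator norm $\|\cdot\|_{\rm op}$ and a Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$.

We regard a random function $G$ on a finite probability space as a kernel $G(\omega,v)$. Then
$$\|G\|_{\rm op}^2=\max_{\|f\|=1}E\langle f,G\rangle^2,\qquad\|G\|_{\rm HS}^2=E\|G\|^2.$$
Cauchy–Schwarz gives
$$\|E[G\otimes G']\|_{\rm op}\le\|G\|_{\rm op}\|G'\|_{\rm op}.\tag{5}$$

We need two lemmas. The first is an elementary triangular truncation estimate of a classical kind; see Kwapień and Pełczyński (1970). A *staircase* is a set of the form $\{(i,j):u(i)<v(j)\}$.

**Lemma A.1.** *For every kernel $A$ and staircase $\mathcal T$,*
$$\|A1_{\mathcal T}\|_{\rm op}\le3\sqrt{\|A\|_{\rm op}\|A\|_{\rm HS}}.$$

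*Proof.* Assume $A\ne0$ and put $s=\|A\|_{\rm op}\|A\|_{\rm HS}$. Each column contributes at most $\|A\|_{\rm op}^2\le s$ to $\|A\|_{\rm HS}^2$. Sort the columns by increasing $v$ and form consecutive groups, closing a group when its contribution reaches $s$. Each group contributes at most $2s$, and the number of groups is $n\le2\|A\|_{\rm HS}/\|A\|_{\rm op}$.

In a group with first column $j_0$, split the staircase into the rectangle with rows $\{i:u(i)<v(j_0)\}$ and a remainder. The rectangles have disjoint columns, so together they have norm at most $\sqrt n\|A\|_{\rm op}\le\sqrt{2s}$. The remainders have disjoint rows and disjoint columns, so together they also have norm at most $\sqrt{2s}$. ∎

The second lemma turns an approximate factorization into a feasible distribution.

**Lemma A.2.** *Use the weights $\pi$ and $\nu$. Suppose that $K=E[a\otimes b]+S$, where $a,b$ are nonnegative random functions and $S$ is a nonnegative kernel. If $\|a-1\|_{\rm op}^2$, $\|b-1\|_{\rm op}^2$ and $\|S\|_{\rm op}$ are at most $t$, then $RV(P)\le139t$.*

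*Proof.* Put $\tau=17t$. We may assume $\tau\le1/2$. Let $\bar a=\langle a,1\rangle$ and $\bar b=\langle b,1\rangle$, and let $O$ be the event that either lies outside $[1/2,3/2]$. By Chebyshev's inequality $\Pr(O)\le8t$, so $\|a1_O\|_{\rm op}$ and $\|b1_O\|_{\rm op}$ are at most $4\sqrt t$. Write
$$K=(1-2\tau)E[1_{O^c}\,a\otimes b]+S'+2\tau K,$$
where $S'=(1-2\tau)(S+E[1_O\,a\otimes b])$. Then $S'\ge0$, and $\|S'\|_{\rm op}\le\tau$ by (5).

We represent these terms by types $(p,r)$. For each $\omega\notin O$, assign mass $(1-2\tau)\Pr(\omega)\bar a\bar b$ to the type $(\pi a/\bar a,\nu b/\bar b)$. For a score $f$, these types contribute at most $3E\langle a-1,f\rangle^2\le3t$ to $E_\mu(\sum pf)^2$. The same bound holds for outcome scores.

Apply the Perron–Frobenius theorem to each connected component of the support of $S'$. This gives positive functions $u,v$ with $S'v\le\tau u$ and $S'^*u\le\tau v$, as in the Schur test. With $z(x,y)=v(y)/u(x)$,
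$$\sum_y\nu(y)S'z\le\tau,\qquad\sum_x\pi(x)S'/z\le\tau.\tag{6}$$
For each cell with $z\ge1$, assign mass $\pi(x)\nu(y)S'z$ to the type
$$p=\delta_x,\qquad r=z^{-1}\delta_y+(1-z^{-1})P(\cdot\mid x).$$
For each $x$, also assign to $(\delta_x,P(\cdot\mid x))$ the mass
$$\pi(x)\Big(\tau-\sum_{y:z\ge1}\nu(y)S'(z-1)\Big),$$
which is nonnegative by (6). Together these types represent the kernel $S'1_{z\ge1}+\tau K$.

Their total mass in row $x$ is at most $2\tau\pi(x)$, so they contribute at most $2\tau$ for an exposure score. For an outcome score $g$ they contribute at most
$$2\sum_{x,y}\pi(x)\nu(y)\frac{S'}z\,g(y)^2+4\tau\sum_x\pi(x)E[g(d)\mid e=x]^2\le6\tau.$$

Interchanging the margins represents $S'1_{z<1}+\tau K$ in the same way. The resulting mixture equals $P$, so its masses sum to one. Both of its coefficients are at most $3t+8\tau=139t$. ∎

We now construct $a$, $b$ and $S$.

**Step 1: Scaling and truncation.** Multiplying $\phi$ by a constant greater than one increases the right side of (3) by at most that constant. We may therefore assume that $W=(\phi/\rho)^{1/1000}$ satisfies $\log W\ge200$. Define
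$$\theta=\frac1{\max\{2,\log\phi\}},\qquad k=\frac{\theta\log W}{100},\qquad t=\frac{\phi^{2\theta}}k,\qquad h=\frac\phi t.$$
Since $\phi^{2\theta}/\theta\lesssim\log(1+\phi)$, it suffices to prove $RV\lesssim t$.

If $\log\phi\le2$, then $h=k\ge1$. If $\log\phi>2$ and $k<1$, then $t>1$ and there is nothing to prove. In the remaining case, $k\ge1$ gives $\phi\le W^{1/100}$, and $h=k\phi^{1-2\theta}$. We may thus assume
$$1\le k\le h\le W.$$

Let $V=\mathcal X\sqcup\mathcal Y$, with weights $\lambda_x=\pi(x)/t$ and $\lambda_y=\nu(y)/t$. All norms use these weights until the end of the proof.

Split the levels into equally likely, independently chosen copies so that $\lambda_v\le W^{-201}$ for every $v$. Splitting preserves $\rho(P)$ and $\phi(P)$. Merging the copies afterwards preserves feasibility and cannot increase either coefficient.

By the choice of weights and Lemma A.1, for every staircase $\mathcal T$,
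$$\|\Delta\|_{\rm HS}\le h\le W,\qquad\|\Delta\|_{\rm op}\le W^{-999},\qquad\|\Delta1_{\mathcal T}\|_{\rm op}\le3W^{-499}.\tag{7}$$

Set $S_0=(K-W^{100})_+$ and $D=\Delta-S_0$. Then $0\le1+D\le W^{100}$ and $|D|\le|\Delta|$.

To bound $S_0$, take positive unit vectors $f,g$. Where $f(x)g(y)\le W^{49}$, use $S_0\le W^{-100}\Delta^2$. On the complementary staircase, use $S_0\le1+\Delta$ and $fg\le W^{-49}f^2g^2$. This gives
$$\|S_0\|_{\rm op}\le W^{-51}h^2+W^{-49}+3W^{-499}\lesssim W^{-49}.\tag{8}$$

**Step 2: The sampling scheme.** Extend $D$ and $\Delta$ symmetrically to $V\times V$, with value zero for two levels on the same margin. Put
$$\ell(v)=\sum_w\lambda_wD(v,w)^2.$$
Order $V$ by nonincreasing $\ell$, and let $M(v)$ be the total weight of the levels up to and including $v$. Then
$$\sum_v\lambda_v\ell(v)\le2h^2,\qquad\ell(v)\le\frac{2h^2}{M(v)},\qquad M(v)\le\frac2t.\tag{9}$$

Start with $Z_v=1$ for every $v$, and *flag* the levels with $M(v)\le1$. A level is *active* while it is neither flagged nor visited. Repeat the following until every level has been visited.

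1. Visit the first unvisited flagged level or, if there is none, the first unvisited level. Call it $w$.
2. Put $q_w=\lambda_wZ_w$, draw $N_w\sim{\rm Bernoulli}(q_w)$, and set $\xi_w=(N_w-q_w)/(1-q_w)$.
3. For each active $v$ on the other margin, multiply $Z_v$ by $1+D(v,w)\xi_w$. We write $w\to v$ for these pairs.
4. Flag each active $v$ with $Z_v>W$.

By induction, every multiplier lies in $[0,W^{100}]$, every $Z_v$ is at most $W^{101}$, and every $q_w$ is at most $W^{-100}$. Active levels have $Z_v\le W$. A flagged or visited level never changes its value again.

Given the past, $\xi_w$ has mean zero and variance at most $2q_w$. Hence each $Z_v$ is a martingale. Each product $Z_xZ_y$ is also a martingale, because a step changes only one margin.

From now on $Z_v$ denotes the final value, so
$$EZ_v=1,\qquad E[Z_xZ_y]=1\quad(x\in\mathcal X,\ y\in\mathcal Y).\tag{10}$$
Let $F$ be the set of all flagged levels, and write $q(B)=\sum_{v\in B}q_v$.

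In each realization the set $\{(x,y):y\to x\}$ is a staircase. Indeed, it compares the time at which $y$ is visited with the time at which $x$ ceases to be active. The same holds with the margins interchanged.

**Step 3: Fluctuations of $Z$.** We claim that
$$\|Z-1\|_{\rm op}\lesssim W^{-48},\qquad\|Z-1\|_{\rm HS}\le2W^2.\tag{11}$$
Orthogonality of martingale increments and (10) give $E(Z_v-1)^2\le2W^2\ell(v)$. The second bound follows from (9).

For the first bound, it suffices by symmetry to consider a unit vector $f$ on $\mathcal X$. Let $Z^{(y)}$ denote the values just before $N_y$ is drawn. Then
$$E\langle f,Z-1\rangle^2\le2\sum_y\lambda_yE\Big[Z_y\Big(\sum_{x:y\to x}\lambda_xf(x)Z_x^{(y)}D(x,y)\Big)^2\Big].$$
Split $D=\Delta-S_0$. With $S_0$ in place of $D$, the inner sum is at most $W(S_0^*|f|)(y)$ in absolute value. By (8) and (10), this part contributes $O(W^{-96})$.

For the part with $\Delta$, bound $Z_y$ by $W^{101}$. The inner sum is the conditional expectation, given the history before $N_y$ is drawn, of the same sum with $Z_x$ in place of $Z_x^{(y)}$. Jensen's inequality and the staircase bound in (7) bound this part by a constant times
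$$W^{101}W^{-998}E\|fZ\|^2\le W^{-695}.$$
This proves (11).

**Step 4: Few levels are flagged.** We claim that
$$Eq(F)\lesssim1.\tag{12}$$
Define
$$\psi=\min\{D^2,|D|^{1+\theta}\},\qquad L_v=\sum_{w\to v}q_w\psi(v,w).$$
We call $L_v$ the *load* of $v$. We first show that a level with moderate load is rarely flagged, and then that large loads are rare.

Note that
$$\sum_{v,w}\lambda_v\lambda_w\psi(v,w)\le4k^2.\tag{13}$$
If $\log\phi\le2$, this follows from (9) and $h=k$. Otherwise, Hölder's inequality and $\sum\pi\nu|\Delta|\le2$ bound the sum by $4\phi^{2\theta}/t^2\le4k^2$.

*Moderate loads.* Let $\Phi(z)=z^{1+\theta}-(1+\theta)z+\theta$. For $z\ge0$ we have $0\le\Phi(z)\le\theta(z-1)^2$. Considering $|D|\le1$ and $D>1$ separately gives $\Phi(1+D)\le3\psi$.

At a step with $w\to v$, write $q=q_w$. Since $q\le1/2$ and $q|D|\le1$, conditionally on the past we have
$$E(1+D\xi_w)^{1+\theta}=1+q\Phi(1+D)+(1-q)\Phi\Big(1-\frac{Dq}{1-q}\Big)\le1+4q\psi.$$
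The running value of $Z_v^{1+\theta}\exp(-4L_v)$ is therefore a supermartingale starting at one. Using (10),
$$E[\Phi(Z_v)\exp(-4L_v)]\le(1+\theta)E[Z_v(1-\exp(-4L_v))]\le6E[Z_vL_v]\le6\sum_w\lambda_w\psi(v,w).$$
Since $W^\theta=\exp(100k)$, we have $\Phi(z)\ge\frac12z\exp(100k)$ for $z>W$. By (13), the set
$$B_1=\{v:Z_v>W,\ L_v\le23k\}$$
satisfies $Eq(B_1)\lesssim k^2\exp(-8k)\lesssim1/k$.

*Exceptional levels.* Let $J$ be the longest initial segment of the visiting order with $q(J)\le10k$. Define
$$\begin{aligned}
B_2&=\Big\{v:\sum_wq_wD(v,w)^2\,1_{D(v,w)\le W^{20}}>\ell(v)+1\Big\},\\
B_3&=\Big\{v:\sum_wq_w\psi(v,w)\,1_{D(v,w)>W^{20}}>1\Big\},\\
B_4&=\Big\{v:\sum_{w\in J,\ w\to v}q_w\Delta(v,w)>1\Big\}.
\end{aligned}$$
Chebyshev's inequality and (11) give $\Pr(v\in B_2)\lesssim W^{-96}W^{40}\ell(v)$. Where $D>W^{20}$ we have $\psi\le W^{-10}D^2$, so Markov's inequality gives $\Pr(v\in B_3)\le W^{-10}\ell(v)$. In every realization, (7) gives
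$$\lambda(B_4)\le9W^{-998}\|Z1_J\|^2\le90kW^{-897}.$$
Hence $B'=B_2\cup B_3\cup B_4$ has $E\lambda(B')\lesssim W^{-8}$. By Cauchy–Schwarz and (11),
$$Eq(B')\le E\lambda(B')+2W^2\sqrt{E\lambda(B')}\lesssim W^{-2}.$$
Thus $B=B_1\cup B'$ satisfies $Eq(B)\lesssim1/k$.

Let $\mathcal G$ be the event that $q\{w:M(w)\le j\}\le2j$ for all $j=1,2,4,\dots$. The set in question has weight at most $j$, so by (11) the condition fails at $j$ with probability $O(W^{-96}/j)$. Therefore $\Pr(\mathcal G^c)\lesssim W^{-96}$.

*Bounding the loads.* Let $F_1=\{v:Z_v>W\}$ be the set of levels flagged after the start. We prove two statements about a level $v\in F_1$, writing $M=M(v)>1$. In each proof we may assume $v\notin B'$, and it suffices to show $L_v\le23k$.

(a) *If $M>2k$, then $v\in B$.* By (9), $M>2k$ forces $\phi<1$. Hence $h=k$ and $\ell(v)\le k$. Since $v\notin B_2\cup B_3$, we get $L_v\le\ell(v)+2\le3k$.

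(b) *Suppose that $M\le2k$, that $\mathcal G$ holds, and that the members of $F_1$ flagged at earlier steps than $v$ have total $q$-mass at most one. Then $v\in B$.*

Consider the levels visited up to and including the step that flags $v$. Each one either precedes $v$ in the fixed order or is an earlier member of $F_1$. Their total $q$-mass is at most $4M+1\le5M\le10k$, so they all belong to $J$. Since $|D|\le2+\Delta$ and $v\notin B_4$,
$$\sum_{w\to v}q_w|D(v,w)|\le11M.$$
Also $\ell(v)+1\le4h^2/M$. Using $v\notin B_2\cup B_3$, Hölder's inequality and (9),
$$L_v\le1+\Big(\frac{4h^2}M\Big)^\theta(11M)^{1-\theta}\le1+11h^{2\theta}\Big(\frac2t\Big)^{1-2\theta}\le23k.$$
This proves (b).

If $q(F_1)>1$, consider the first step at which the flagged part of $F_1$ has $q$-mass above one. On $\mathcal G$, statements (a) and (b) put this whole part in $B$. Consequently
$$\Pr(q(F_1)>1)\le\Pr(\mathcal G^c)+Eq(B)\lesssim1/k.$$
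Finally, let $U=\{v:M(v)\le2k\}$. The initially flagged levels have $q$-mass at most one, and $F_1\setminus U\subset B$ by (a). Hence
$$q(F)\le2+q(B)+2k\,1_{q(F_1)>1}+|\langle1_U,Z-1\rangle|.$$
Taking expectations and using (11) proves (12).

**Step 5: Second moments of the sample.** Let $f\ge0$ be a unit vector, and put $s=(1+q(F))^{-1/2}$. Splitting according to whether $f\le s$ gives
$$\langle f,Z1_F\rangle\le s\,q(F)+\frac1s+\langle f,(Z-1)1_{f>s}\rangle.$$
The first two terms sum to at most $2\sqrt{1+q(F)}$. The set $\{(\omega,v):s(\omega)<f(v)\}$ is a staircase, so Lemma A.1 and (11) bound the second moment of the last term by a constant. By (12),
$$\|Z1_F\|_{\rm op}\lesssim1.\tag{14}$$

Write $\hat N_v=N_v/\lambda_v$, and let $c_v$ be either $1$ or $1_F(v)$. In both cases $c_v$ is known before $N_v$ is drawn. For any $f$, orthogonality of martingale increments gives
$$E\Big(\sum_vf(v)c_v(N_v-q_v)\Big)^2\le\sum_vf(v)^2Eq_v=\|f\|^2.$$
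Together with (11) and (14), this yields
$$\|\hat N-1\|_{\rm op}\lesssim1,\qquad\|\hat N1_F\|_{\rm op}\lesssim1.\tag{15}$$

**Step 6: The factorization.** Fix $x\in\mathcal X$ and $y\in\mathcal Y$. Let $I$ indicate that neither $x\to y$ nor $y\to x$. If $I=1$, then the later of the two levels was already flagged when the earlier one was visited. Flagged levels have priority, so the earlier one was flagged too. Thus $I\le1_F(x)1_F(y)$.

Condition on the history just before the first of $N_x,N_y$ is drawn. This history determines $I$ and the current values $Z_x',Z_y'$.

Suppose that $I=0$ and that $x$ comes first. Then $N_x=1$ with probability $\lambda_xZ_x'$, and in that event the value at $y$ becomes $(1+D(x,y))Z_y'$. By the martingale property, the conditional mean of $\hat N_x\hat N_y$ is $(1+D)Z_x'Z_y'$. The same holds if $y$ comes first. The conditional mean of $Z_xZ_y$ is $Z_x'Z_y'$, so (10) gives
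$$E[\hat N_x\hat N_y(1-I)]=(1+D)\big(1-E[Z_xZ_yI]\big).\tag{16}$$

Let $\zeta$ be an independent uniform sign, and define
$$a(x)=\hat N_x(1+\zeta1_F(x)),\qquad b(y)=\hat N_y(1-\zeta1_F(y)).$$
These functions are nonnegative, and (15) gives $\|a-1\|_{\rm op},\|b-1\|_{\rm op}\lesssim1$. Averaging over $\zeta$,
$$E[a(x)b(y)]=E[\hat N_x\hat N_y(1-1_F(x)1_F(y))].$$
By (16), the remainder $S=K-E[a\otimes b]$ equals
$$S_0+E[\hat N_x\hat N_y(1_F(x)1_F(y)-I)]+(1+D)E[Z_xZ_yI].$$
Therefore, entry by entry,
$$0\le S\le S_0+E[\hat N1_F\otimes\hat N1_F]+(1+\Delta)E[Z1_F\otimes Z1_F].$$
The term containing $\Delta$ is an average of copies of $\Delta$ multiplied on each side by functions bounded by $W^{101}$. Its norm is at most $W^{202}\|\Delta\|_{\rm op}\le1$. The other terms have bounded norm by (5), (8), (14) and (15). The operator norm is monotone on nonnegative kernels, so $\|S\|_{\rm op}\lesssim1$.

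Returning to the weights $\pi$ and $\nu$ multiplies each of $\|a-1\|_{\rm op}^2$, $\|b-1\|_{\rm op}^2$ and $\|S\|_{\rm op}$ by $t$. Lemma A.2 now gives $RV(P)\lesssim t$. ∎

### A.2. Proof of Theorem 3.2

For $m$ below any fixed constant, the $2\times2$ table with uniform margins and correlation $\rho/2$ suffices. We may thus assume that $n=m-1$ is large.

**The table.** Take $n^{-1/4}\le\gamma\le1/200$ and put $s=\lceil24\log n/\log(1/\gamma)\rceil$. There are an absolute constant $C_1\ge1$ and an $n\times n$ zero-one matrix $A$ with the following properties.

(a) Every row and column sum lies in $[\gamma n/2,2\gamma n]$.

(b) The matrix $A-\gamma\mathbf 1\mathbf 1^{\mathsf T}$ has spectral norm at most $C_1\sqrt n$.

(c) Every $s\times s$ submatrix has at most $s^2/4$ ones.

To see this, take independent Bernoulli($\gamma$) entries. Chernoff's bound gives (a) with probability tending to one. Property (b) is the standard norm bound for a square matrix with independent, centered, bounded entries, which holds with probability at least $1-2\exp(-n)$ (Vershynin, 2018, Theorem 4.4.5). Property (c) fails with probability at most
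$$n^{2s}(11\gamma)^{s^2/4}\le n^{2s}\gamma^{s^2/8}\le n^{-s}.$$

Let $Q$ be uniform on the ones of $A$. By (a), its marginal probabilities are at most $4/n$. A second singular value is at most the distance to any rank-one matrix, so (a) and (b) give $\rho(Q)\le2C_1/(\gamma\sqrt n)$.

Draw a pair from the equal mixture of $Q$ and the product of its margins. Independently for each coordinate, retain its value with probability $\delta\in(0,1]$, and otherwise replace it by a new level $0$. Let $P$ be the resulting table, with level $0$ omitted if $\delta=1$.

Mixing halves the maximal correlation. Each replacement multiplies it by at most $\sqrt\delta$, since the conditional mean of a score given the original level has variance at most $\delta$. Hence
$$\rho(P)\le\frac{C_1\delta}{\gamma\sqrt n},\qquad\frac12\le K\le\frac12+\frac4\gamma.\tag{17}$$

**Every explanation has a large coefficient.** Suppose that a feasible $\mu$ has both coefficients at most $t$. Write
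$$p_+=\sum_{x\ne0}p(x),\qquad|p|^2=\sum_{x\ne0}p(x)^2,$$
and likewise for $r$. Applying the bound $t$ to indicators of single levels gives
$$Ep_+^2\le\delta^2+t\delta,\qquad E|p|^2\le t\delta+4\delta^2/n.\tag{18}$$
The same bounds hold for $r$.

At most $s$ nonzero levels have $p(x)>p_+/s$, and their total probability is at most $\sqrt s\,|p|$. The remaining entries are dominated by $p_+$ times a probability vector with entries at most $1/s$. Such a vector is a mixture of uniform distributions on $s$-subsets. Treating $r$ in the same way and using (c), we obtain
$$\sum_{x,y\ne0}A(x,y)p(x)r(y)\le\tfrac14p_+r_++\sqrt s\,\big(|p|r_++p_+|r|\big).$$
By feasibility, the left side has expectation at least $\delta^2/2$, and $E[p_+r_+]=\delta^2$. Cauchy–Schwarz and (18) give
$$\frac{\delta^2}4\le2\sqrt{s(t\delta+4\delta^2/n)(\delta^2+t\delta)}.$$
If $t\le\delta$, this implies $t/\delta+4/n\ge1/(128s)$. For large $n$ we have $n\ge1024s$. Whether or not $t\le\delta$, it follows that
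$$t\ge\frac{\delta}{256s}\gtrsim\frac{\delta\log(1/\gamma)}{\log n}.\tag{19}$$

**Choice of parameters.** Put $z=\rho\sqrt n/C_1$, so that $z\le\sqrt n$. If $z\le200$, take $\gamma=1/200$ and $\delta=z/200$. If $z>200$, take $\delta=1$ and $1/\gamma=\min\{z,n^{1/4}\}\ge\sqrt z$.

In both cases (17) gives $\rho(P)\le\rho$, and (19) gives
$$RV(P)\gtrsim\frac{\log(1+z)}{\log n}\gtrsim\frac{\log(1+\rho\sqrt m)}{\log m}.$$
When $\rho\le m^{-1/2}$ the first case applies, and $K\le801$. ∎

### A.3. Proofs of Corollaries 3.3 and 3.4

By (1), Theorem 3.1 applies with $\phi=\rho\sqrt m$ and gives the upper bound in (4). Theorem 3.2 gives the lower bound.

The upper bound in Corollary 3.3(i) follows from $\log(1+z)\le z$. For the lower bound, apply Theorem 3.2 with any $\rho\le m^{-1/2}$. Part (ii) follows directly from (4).

For Corollary 3.4(i), independent tables have $RV=0$. For all other tables, apply (3) with $\rho=\rho(P)$ and $\phi=\phi(P)$, and note that the denominator is at least $\log2$.

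For part (ii), apply Theorem 3.2 with $m=\lfloor\phi^2/\rho^2\rfloor+1$. By (1), the resulting table has $\phi(P)\le\phi$. Since $\rho\sqrt m\ge\phi$ and $\log m\le2\log(1+\phi/\rho)$, its robustness value is at least a constant multiple of the right side of (3). ∎
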